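# Smooth Geometry Provably Lowers the Price of Privacy in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ambient dimension $D$, differential privacy typically demands $\sqrt D$ samples. We determine what it demands when the data lie on an *unknown* $k$-dimensional $C^\beta$ submanifold and have an $\alpha$-Hölder density. For fixed $D$, we find the minimax rate of $(\varepsilon,\delta)$-private score estimation at every noise level below a constant, up to logarithms, and we show that the gains carry over to sampling. This answers a question of Gao, Hung, Wu and Yu (2026). We then let $D$ grow and find its exact exponent for sampling, for support recovery, and for scores at small noise. The density costs nothing in $D$, while the geometry is learned as if from $N\varepsilon/D^{k/(2\beta+2k)}$ samples. The $\sqrt D$ barrier therefore fails on every manifold class considered, without public data, and the exponent tends to zero as the manifold gets smoother. The mechanism rests on the separation between geometry and density put forward by Shen, Hsieh and He (2026): a statistic that depends only on the geometry is so stable that it can absorb ambient noise.

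## 1 Introduction

Diffusion models can reproduce their training data (Carlini et al., 2023), and differential privacy is the standard way to rule this out. Its cost grows with dimension. Merely estimating the mean of a distribution on the unit ball of $\mathbb R^D$ takes order $\sqrt D/\varepsilon$ samples (Bun et al., 2014; Steinke and Ullman, 2016).

Gao et al. (2026) recently found the minimax rates of private score estimation and sampling without structural assumptions. These rates suffer from the curse of dimensionality. In their Section 6 they ask for matching bounds on an unknown manifold of dimension $k<D$, for the extra error caused by learning its geometry privately, and whether any gain transfers to diffusion models. In short:

> *What does it cost to learn a score, and to sample, when the manifold carrying the data is **itself private**?*

**A privacy criterion.** We require privacy on all datasets, whether or not they lie on a manifold. The manifold hypothesis is used only for accuracy. The whole model is released, so it may be sampled without limit.

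**Theorem 1 (Main; informal).** *Let $\mu$ have an $\alpha$-Hölder density on an unknown $k$-dimensional $C^\beta$ submanifold of $\mathbb R^D$, with $0\le\alpha\le\beta-1$. Up to logarithms and constants free of $D$, the smallest Wasserstein error of an $(\varepsilon,\delta)$-private generative model trained on $N$ samples is*

$$
\rho_\star=\underbrace{N^{-\frac12}+N^{-\frac{\alpha+1}{2\alpha+k}}}_{\text{sampling}}
+\underbrace{(N\varepsilon)^{-\frac{\alpha+1}{\alpha+k}}}_{\text{private density}}
+\underbrace{\Big(\frac{D^{k/(2\beta+2k)}}{N\varepsilon}\Big)^{\beta/k}}_{\text{private geometry}} .
\tag{1}
$$

*A diffusion model attains it. For fixed $D$, the minimax score error at each noise level is likewise the sum of a density term and a geometry term.*

Constant accuracy thus takes about $D^{k/(2\beta+2k)}/\varepsilon$ samples. This is $D^{1/6}/\varepsilon$ for a $C^2$ curve, and $D^{1/4}/\varepsilon$ when $\beta=k$.

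**Intuition and technical highlights.** Shen et al. (2026) explain generalization in diffusion models by observing that the support can be learned at rate $N^{-\beta/k}$ however rough the density is. They aim at a surrogate that keeps the geometry and discards the density. We use this separation to control *sensitivity*.

1. **Geometry is stable.** Take $\varepsilon=1$ and fit the manifold on cells of side $h=N^{-1/k}$. One record can move the fit by only $h^\beta$, and only on the cells that it leaves and enters. Now average the fit over a window of side $r$, using Lebesgue measure in place of the data distribution. The sensitivity drops to $h^\beta(h/r)^k$. Gaussian noise multiplies this by $\sqrt D$, and balancing against the bias $r^\beta$ gives the last term of (1).
2. **Density is intrinsic.** The information discarded in the first step lives in $k$ dimensions. It can be privatized there, at no cost in $D$.

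**Our approach.** A random sketch of constant dimension yields a private atlas before any point of $\mathbb R^D$ has been located. In each chart, the manifold is a noiseless regression function. We privately certify that local fits exist *uniformly* over cells, a robust counterpart of the uniform local loss control of Shen et al., and then release their averages. For the lower bound, we hide a smooth displacement under random spline coefficients and trace those coefficients. We use the idea of Shen et al. but none of their theorems.

### Literature Review

**Minimax theory on manifolds vs. private estimation.** Without privacy, the rates for the support are due to Aamari and Levrard (2019), and those for the measure to Divol (2022) and Tang and Yang (2023). Tang and Yang (2024) and Azangulov et al. (2024) treat diffusion models. Dou et al. (2024) give score rates at each noise level in the flat case.

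With privacy, Boedihardjo et al. (2024) treat a known metric space, and He et al. (2025) treat data near an affine subspace. Wu et al. (2026) study private manifold denoising. We know of no published matching bounds for private scores or private generation on an unknown curved support.

**Dimension, stability, and tracing.** *Linear* structure is known to reduce the $\sqrt D$ cost (Singhal and Steinke, 2021; Tsfadia, 2024; Dagan et al., 2024). Our manifolds may span all of $\mathbb R^D$.

Several of our tools are borrowed:

- sketching manifolds (Baraniuk and Wakin, 2009; Clarkson, 2008);
- sketching and then lifting, from private clustering (Ghazi et al., 2020);
- propose–test–release (Dwork and Lei, 2009);
- the private Assouad method (Acharya et al., 2021);
- the score attack (Cai et al., 2023).

Peter et al. (2024) also prove tracing bounds in which the error exceeds the spread of the data.

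## 2 Preliminaries and problem setup

**Embedded manifolds.** Fix integers $k\ge1$ and $\beta\ge2$, a real $\alpha\in[0,\beta-1]$, and a constant $\Lambda\ge\Lambda_0(k,\beta)$. Let $D\ge k+2$. We consider compact boundaryless $k$-dimensional submanifolds $\mathcal M\subset B(0,\Lambda)\subset\mathbb R^D$ of reach at least $1/\Lambda$.

At each $y\in\mathcal M$ we require a $C^\beta$ parametrization $\Psi_y:B_k(0,1/\Lambda)\to\mathcal M$ as a graph over $T_y\mathcal M$. Its image must contain $\mathcal M\cap B(y,1/\Lambda)$, and its derivatives of orders $1,\dots,\beta$ must have operator norm at most $\Lambda$.

**Distributions on $\mathcal M$.** The class $\mathcal P$ consists of the probability measures $\mu=p\,\mathrm{vol}_{\mathcal M}$ with $1/\Lambda\le p\le\Lambda$ and $\|p\circ\Psi_y\|_{C^\alpha}\le\Lambda$ for all $y$. For $\alpha=0$ the density is merely bounded.

**Scores and denoisers.** Write $\sigma=\sqrt t$, $\mu_t=\mu*\mathcal N(0,tI)$ and $S_t=\nabla\log\mu_t$. For $X\sim\mu$ and a standard Gaussian $g$, Tweedie's formula gives

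$$m(x):=\mathbb E[X\mid X+\sigma g=x]=x+tS_t(x).$$

Our score loss is $\mathcal L_t(\hat S)=t\|\hat S-S_t\|_{L^2(\mu_t)}$, which is the error of the denoiser $\hat m=x+t\hat S$.

**Differential privacy.** An algorithm $A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(A(\mathbf X)\in E)\le e^\varepsilon\,\mathbb P(A(\mathbf X')\in E)+\delta$$
whenever $\mathbf X,\mathbf X'\in(\mathbb R^D)^N$ differ in one record. We use the Laplace and Gaussian mechanisms, composition and post-processing (Dwork and Roth, 2014), together with two further facts.

- **(P1)** If the datasets differ in $K$ records, then $\mathbb P(A(\mathbf X)\in E)\le e^{K\varepsilon}\big(\mathbb P(A(\mathbf X')\in E)+K\delta\big)$. The two output laws are also within $K(\varepsilon+\delta)$ in total variation.
- **(P2)** Running an $(\varepsilon_0,\delta)$-private algorithm on a uniformly random subset of $n$ of the $N$ records is $(\frac nN(e^{\varepsilon_0}-1),\frac nN\delta)$-private (Balle et al., 2018).

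For a given loss, $\mathfrak R(\text{loss})$ is the infimum of the $\rho$ for which some $(\varepsilon,\delta)$-private algorithm has loss at most $\rho$ with probability at least $0.9$ under every $\mu\in\mathcal P$. We write $d_H$ for the Hausdorff distance to $\mathcal M$.

**Scales.** Set

$$
h=(N\varepsilon)^{-1/k},\qquad r=D^{\frac1{2\beta+2k}}\,h,\qquad b=\max\{N^{-\frac1{2\alpha+k}},(N\varepsilon)^{-\frac1{\alpha+k}}\},
$$

$$
\nu(s)=\max\{(Ns^k)^{-1/2},(N\varepsilon s^k)^{-1}\},\qquad a(s)=\min\{s^\alpha,\nu(s)\}.
$$

Thus $a(s)=s^\alpha$ for $s\le b$, and $a(s)=\nu(s)$ for $s\ge b$. Up to a constant factor, $\rho_\star=\sup_{s\le1}s\,a(s)+r^\beta$.

**Conventions.** We assume that $N$ exceeds a constant, that $1/N\le\varepsilon\le1$ and $0<\delta\le N^{-2\beta-5}$, and, unless stated otherwise, that $r\le1$. Constants $c,C$ depend only on $(k,\alpha,\beta,\Lambda)$. With $\ell=\log(N/\delta)$, we write $A\lesssim B$ for $A\le C\ell^CB$, and $A\approx B$ if also $B\lesssim A$. Finally, $\vartheta(s)=\sqrt{\log(2+1/s)}$.

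## 3 Private Generation via Stable Geometry

We split the sample into three equal blocks, used for the atlas, the geometry and the density. Constant factors in $\varepsilon$ and $\delta$ do not affect the rates, so it suffices to make each step $(C\varepsilon,C\delta)$-private.

If $r>\ell^{-C_0}$, where $C_0$ is a large constant, we output the point mass at the origin. Its Wasserstein, Hausdorff and denoiser errors are at most $\Lambda\lesssim r^\beta$. **In the construction we may therefore assume $r\le\ell^{-C_0}$.**

### 3.1 Reduction to noiseless regression

**Lemma 2 (Private atlas).** *An $(\varepsilon,0)$-private algorithm outputs at most $C$ triples, each consisting of an open set $O_z\subset\mathbb R^D$, an affine map $u_z:\mathbb R^D\to\mathbb R^k$, and a function $\chi_z:\mathbb R^D\to[0,1]$ vanishing off $O_z$. With probability $0.97$ the following hold.*

**(a)** *The map $u_z$ is a bijection from $\mathcal M\cap O_z$ to $(-4,4)^k$. Its inverse $F_z$ is $C$-bi-Lipschitz, with derivatives of order less than $\beta$ bounded by $C$. On a ball of radius $s$, $F_z$ is within $Cs^\beta\vartheta(s)$ of its Taylor polynomial of degree $\beta-1$. Points of $\mathcal M$ within distance $c$ of $F_z([-3,3]^k)$ lie in $O_z$.*

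**(b)** *We have $\mu|_{O_z}=(F_z)_\#(\bar q_z\,du)$ with $c\le\bar q_z\le C$. The oscillation of $\bar q_z$ on balls of radius $s$ is at most $Cs^{\min(\alpha,1)}\vartheta(s)$.*

**(c)** *We have $\sum_z\chi_z=1$ on $\mathcal M$. The function $q_z=\bar q_z\cdot(\chi_z\circ F_z)$ is supported in $[-1,1]^k$. On balls of radius $s$ it is within $Cs^\alpha\vartheta(s)$ of a polynomial of degree less than $\beta$.*

The proof is in Appendix A. The lemma gives the decomposition

$$\mu=\sum_z(F_z)_\#(q_z\,du),\tag{2}$$

in which only the maps $F_z$ involve the ambient space.

### 3.2 Geometry at low sensitivity

**Key intuition: agreement certifies stability.** Two polynomials that each fit a majority of the data throughout a cell must be close to each other. This holds for arbitrary datasets, so it can support a privacy proof.

**The mechanism.** Keep a random subset of $n=\lfloor N\varepsilon/3\rfloor$ records of the second block. Choose dyadic numbers $h'\le r'$ within a factor $2$ of $\ell^{2/k}h$ and $\ell^{2/k}r$, and put $\eta=C\ell(h')^\beta$.

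Partition $[-2,2]^k$ into *windows* $Q$ of side $r'$, the windows into *cells* $I$ of side $h'$, and each cell into $K^k$ equal *subcells*. Here $K=K(k,\beta)$ is a large constant.

Fix a chart, and place each record $X\in O_z$ at $u_z(X)$. A polynomial $P:\mathbb R^k\to\mathbb R^D$ of degree less than $\beta$ *fits* $X$ if $|P(u_z(X))-X|<\eta$. The *margin* of $P$ on $I$ is the minimum, over subcells of $I$, of the number of fitted records minus the number of unfitted ones. Define

$$\operatorname{mar}(\mathbf X)=\min_I\max_P\ (\text{margin of }P\text{ on }I).$$

1. Return $\hat F_z=0$ unless $\operatorname{mar}(\mathbf X)+\mathrm{Lap}(2)>4+2\log(1/\delta)$ and $\operatorname{mar}(\mathbf X)\ge3$.
2. On each cell $I$, let $P_I$ be the first polynomial of margin at least $3$ in a fixed list of all rational polynomials. Put $G=\sum_IP_I\mathbf 1_I$.
3. On each window, compute the coefficients $|Q|^{-1}\int_QG\,e_{Q,j}\,du\in\mathbb R^D$. Here $(e_{Q,j})_j$ is an orthonormal basis of the polynomials of degree less than $\beta$ for normalized Lebesgue measure on $Q$.
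4. Add independent Gaussian noise of standard deviation $C\sqrt\ell\,\eta\,(h'/r')^k$ to every coordinate. Return the piecewise polynomial $\hat F_z$ with these coefficients.

**Theorem 3 (Private chart recovery).** *Applied to all charts, this mechanism is $(C\varepsilon,C\delta)$-private. On the event of Lemma 2, with probability $0.99$,*
$$\max_z\sup_{[-2,2]^k}|\hat F_z-F_z|\lesssim r^\beta .$$

The proof is in Appendix B.

### 3.3 From geometry to samples

In Appendix C we estimate each $q_z$ by a private nonnegative function $\hat q_z$. Following (2), let $\hat\mu$ be the normalization of $\sum_z(\hat F_z)_\#(\hat q_z\,du)$.

**Theorem 4 (Private generation).** *We have $\mathfrak R(W_1)\approx\rho_\star$ and $\mathfrak R(d_H)\approx r^\beta$. The measure $\hat\mu$ and its support attain these rates. If instead $r\ge\log^CN$, then $\mathfrak R(W_1)\ge c$.*

**Remark.** Let $\tau=r^{2\beta}/D$. Define $\hat S_t=\nabla\log(\hat\mu*\mathcal N(0,tI))$ for $t\ge\tau$, and $\hat S_t=0$ for $t<\tau$. Start the reverse diffusion driven by $\hat S$ from the public law $\hat\mu*\mathcal N(0,TI)$, and stop it at time $\tau$. Its output has law $\hat\mu*\mathcal N(0,\tau I)$, which is within $r^\beta$ of $\hat\mu$ in $W_1$. This is the diffusion model of Theorem 1.

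### 3.4 Scores across noise levels

Define a density term and a geometry term by

$$
\mathcal E(\sigma)=\sup_{\sigma\le s\le1}\frac{\sigma^2}{s}\,a(s),\qquad
\mathcal G(\sigma)=\min\{r^\beta,\sqrt D\,\sigma\}\,\mathbf 1\{\sigma\le r\}.
$$

Explicitly, $\mathcal E(\sigma)=\sigma\nu(\sigma)$ for $\sigma\ge b$, and $\mathcal E(\sigma)=\max\{\sigma^{1+\alpha},\sigma^2b^{\alpha-1}\}$ for $\sigma\le b$.

**Theorem 5 (Private score estimation).** *There is a constant $t_0>0$ such that the following hold for $0<t\le t_0$.*

1. *$\mathfrak R(\mathcal L_t)\gtrsim\mathcal E(\sigma)+\mathcal G(\sigma)$.*
2. *The reverse inequality holds for $\sigma\le\max(r,b)$. It also holds for all larger $\sigma$ if the constants and logarithmic powers may depend on $D$.*
3. *$\mathfrak R(\sup_{t\le t_0}\mathcal L_t)\approx\rho_\star$, and $\hat S$ attains this rate.*

For fixed $D$, the minimax value of $\|\hat S-S_t\|^2_{L^2(\mu_t)}$ is therefore, up to logarithms,

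$$
\begin{cases}
\dfrac1{Nt^{k/2+1}}+\dfrac1{N^2\varepsilon^2t^{k+1}}, & b^2\le t\le t_0,\\[3mm]
t^{\alpha-1}+b^{2\alpha-2}+\min\Big\{\dfrac{(N\varepsilon)^{-2\beta/k}}{t^2},\dfrac1t\Big\}, & t\le b^2 .
\end{cases}
$$

Only the intrinsic dimension appears in the exponents. The final minimum is the price of learning the geometry privately. The upper bounds are proved in Appendix D, and all lower bounds in Appendix E.

## 4 Conclusion

Under the manifold hypothesis, privacy charges separately for density and for geometry. The first charge is intrinsic. The second divides the sample size by $D^{k/(2\beta+2k)}/\varepsilon$, and no algorithm can do better.

**Open directions.**

1. **Large noise in growing dimension.** When $D$ grows and $\sigma>\max(r,b)$, our bounds at a single noise level need not match. The upper bound (5) exceeds the lower bound by $r^\beta+b^{\alpha+\beta}$.
2. **Computation.** We make no claim about running time, or about networks trained by private gradient descent.
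3. **Noisy observations.** Our data lie exactly on $\mathcal M$. The sharp effect of ambient noise on the exponent of $D$ is unknown.

## References

- Aamari, Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.*
- Acharya, Sun, Zhang (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Azangulov, Deligiannidis, Rousseau (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint.
- Balle, Barthe, Gaboardi (2018). Privacy amplification by subsampling. *NeurIPS*.
- Baraniuk, Wakin (2009). Random projections of smooth manifolds. *Found. Comput. Math.*
- Boedihardjo, Strohmer, Vershynin (2024). Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*.
- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, Wang, Zhang (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.
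- Carlini et al. (2023). Extracting training data from diffusion models. *USENIX Security*.
- Clarkson (2008). Tighter bounds for random projections of manifolds. *SoCG*.
- Dagan, Jordan, Yang, Zakynthinou, Zhivotovskiy (2024). Dimension-free private mean estimation for anisotropic distributions. *NeurIPS*.
- Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Relat. Fields*.
- Dou, Kotekal, Xu, Zhou (2024). From optimal score matching to optimal sampling. Preprint.
- Dwork, Lei (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, Roth (2014). *The Algorithmic Foundations of Differential Privacy*.
- Gao, Hung, Wu, Yu (2026). Differentially private score estimation with applications to score-based generative models. arXiv:2611.25536.
- Ghazi, Kumar, Manurangsi (2020). Differentially private clustering: tight approximation ratios. *NeurIPS*.
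- He, Strohmer, Vershynin, Zhu (2025). Differentially private low-dimensional synthetic data from high-dimensional datasets. *Inf. Inference*.
- Peter, Tsfadia, Ullman (2024). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*.
- Shen, Hsieh, He (2026). Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
- Singhal, Steinke (2021). Privately learning subspaces. *NeurIPS*.
- Steinke, Ullman (2016). Between pure and approximate differential privacy. *J. Priv. Confid.*
- Tang, Yang (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*
- Tang, Yang (2024). Adaptivity of diffusion models to manifold structures. *AISTATS*.
- Tsfadia (2024). On differentially private subspace estimation in a distribution-free setting. *NeurIPS*.
- Vershynin (2018). *High-Dimensional Probability*.
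- Wu, Sun, Yao (2026). Differentially private manifold denoising. Preprint.

# Appendix

## A Proof of Lemma 2

**Step 1: sketch.** Let $\Pi\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, and let $V$ be the set of unit chord directions of $\mathcal M$.

Since $\mathrm{vol}(\mathcal M)\le\Lambda$, the manifold has $\zeta$-nets of size $(C/\zeta)^k$. A chord shorter than $\zeta$ has direction within $C\zeta$ of a unit tangent vector. The direction of a longer chord is determined up to $C\zeta$ by rounding its endpoints to a $\zeta^2$-net. So $V$ has $\zeta$-nets of size $(C/\zeta)^{4k}$, and Dudley's inequality gives $\mathbb E\sup_V|\langle g,v\rangle|\le C$.

The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_V\big||\Pi v|-1\big|\le Cd^{-1/2}\,\mathbb E\sup_V|\langle g,v\rangle|.$$
For a large constant $d$, the map $\Pi$ is therefore $2$-bi-Lipschitz on $\mathcal M$ with probability $0.99$.

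Fix a $1/(4\Lambda)$-net of $\mathcal M$ of size at most $C$. For $y$ in the net and $|j|<\beta$, the Gaussian process $v\mapsto\Pi\,\partial^j\Psi_y(v)$ has bounded variance. Its increments have standard deviation at most $C|v-v'|$. By Dudley's inequality, Gaussian concentration and a union bound over dyadic $s$, with probability $0.99$ all these processes are bounded by $C$ and have modulus of continuity $Cs\vartheta(s)$.

On these two events, $\mathcal M'=\Pi\mathcal M$ lies in $B(0,C)$. In a ball of small radius $s$ about any of its points, it is a graph of slope at most $Cs\vartheta(s)$ over the tangent space.

**Step 2: a coarse private net.** Choose constants $\zeta\ll\varrho\ll1$. Release the Laplace histogram of the points $\Pi X_i$ on the cubes of side $\zeta$ that meet $B(0,C)$. Every point of $\mathcal M'$ is within $C\zeta$ of a cube of mass at least a constant $c_\zeta$. Let $Z$ be the set of centers of cubes whose noisy frequency is at least $c_\zeta/2$. Since $N\varepsilon$ is large, $Z$ is within Hausdorff distance $C\zeta$ of $\mathcal M'$ with probability $0.99$. The rest is post-processing.

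**Step 3: charts.** For $z\in Z$, choose a $k$-dimensional subspace $E_z$ minimizing
$$\max\{\operatorname{dist}(z'-z,E_z):z'\in Z\cap B(z,\varrho)\}.$$
By Step 1, $Z\cap B(z,\varrho)$ is within Hausdorff distance $C(\zeta+\varrho^2\vartheta(\varrho))$ of a tangent disc of radius $\varrho$. Hence $E_z$ makes an angle at most $1/10$ with every tangent space of $\mathcal M'$ in $B(z,20k\varrho)$.

Let $P_z$ be the orthogonal projection onto $E_z\cong\mathbb R^k$, and set
$$u_z(y)=P_z(\Pi y-z)/\varrho,\qquad O_z=\{y:|\Pi y-z|<10k\varrho,\ u_z(y)\in(-4,4)^k\}.$$
Let $\chi_z(y)=\tilde\chi_z(\Pi y)$, where $(\tilde\chi_z)$ is a smooth partition of unity on the $\varrho/2$-neighborhood of $Z$, subordinate to the balls $B(z,\varrho)$.

For a suitable net point $y$ we have $F_z=\Psi_y\circ(u_z\circ\Psi_y)^{-1}$. The map being inverted has derivative bounded below by $c$. Its derivatives of order less than $\beta$ are bounded and have modulus $Cs\vartheta(s)$. The inverse function theorem and the chain rule give the same bounds for its inverse, for $F_z$ and for $\Pi F_z$. This proves (a). Parts (b) and (c) follow from
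$$\bar q_z=(p\circ F_z)\det(DF_z^\top DF_z)^{1/2}$$
and $\alpha\le\beta-1$. ∎

## B Proof of Theorem 3

By Markov's inequality for polynomials, if $K$ is large then any set $U$ meeting every subcell of $I$ satisfies
$$\sup_I|P|\le2\sup_U|P|\qquad(\deg P<\beta).\tag{3}$$
The same holds for $\mathbb R^D$-valued $P$, by applying (3) to $\langle P,v\rangle$ for unit vectors $v$.

**Step 1: privacy.** Let $\mathbf X,\mathbf X'$ be neighboring datasets of size $n$. Every margin changes by at most $2$, so the noisy test is $(1,0)$-private. If either dataset has $\operatorname{mar}\le2$, then both have $\operatorname{mar}\le4$. Both outputs are then $0$ with probability at least $1-\delta/2$.

Otherwise both have $\operatorname{mar}\ge3$. The polynomials $P_I$ and $P_I'$ agree on all but at most two cells. On such a cell, both have positive margin for $\mathbf X'$, so they fit a common record in every subcell. By (3), $\sup_I|P_I-P_I'|\le4\eta$.

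The $e_{Q,j}$ are bounded by $C$. So the full coefficient vectors differ by at most $C\eta(h'/r')^k$ in Euclidean norm, and the Gaussian step is $(1,\delta)$-private. Composing over charts gives $(C,C\delta)$-privacy, and (P2) improves this to $(C\varepsilon,C\delta)$.

**Step 2: accuracy.** By Lemma 2(b) and a Chernoff bound, every subcell holds at least $c\ell^2$ records with probability $1-o(1)$. A rational approximation of the Taylor polynomial of $F_z$ on $I$ fits all records in $I$. Hence the test passes with probability $1-o(1)$, and (3) gives $|G-F_z|\le5\eta$.

Projection onto polynomials on a window is bounded in sup norm and reproduces polynomials. The error before noise is therefore $\lesssim(r')^\beta$. With probability $1-o(1)$, the noise contributes, uniformly over windows,
$$\lesssim\sqrt D\,h^\beta(h/r)^k=r^\beta .\qquad∎$$

## C Proof of the upper bounds in Theorem 4

**Step 1: private densities.** Take a compactly supported $C^1$ orthogonal wavelet basis $(\psi_{s,i})$ of $L^2(\mathbb R^k)$ with $\beta+k$ vanishing moments. Here $s\in\{1,\frac12,\dots\}$, the scaling functions are included at $s=1$, and $\|\psi_{s,i}\|_2^2=s^k$. Write $f_{s,i}=s^{-k}\int f\psi_{s,i}$.

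By Lemma 2(c), $q_z$ belongs to the class $\mathcal Q$ of functions $0\le f\le C$ that are supported in $[-1,1]^k$ and satisfy $|f_{s,i}|\le Cs^\alpha\vartheta(s)$.

For $s\ge h$, and each wavelet whose support meets $[-1,1]^k$, release the empirical mean of $s^{-k}\chi_z(X)\psi_{s,i}(u_z(X))$ with Laplace noise of scale $C\ell/(N\varepsilon s^k)$. A record affects $C$ coefficients on each of at most $C\ell$ scales, so this is $(\varepsilon,0)$-private.

By Bernstein's inequality, with probability $0.99$ every released value is within $C\ell^2\nu(s)$ of $(q_z)_{s,i}$. Choose a member of $\mathcal Q$ that matches the released values to twice this accuracy, or zero if there is none. Add $\varphi/N$ to it, where $\varphi$ is a fixed smooth bump equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$. Call the result $\hat q_z$. Then
$$|(\hat q_z-q_z)_{s,i}|\lesssim\vartheta(s)\,a(s)\quad\text{for all }s,i,\qquad \hat q_z\ge1/N\ \text{ on }[-1,1]^k.\tag{4}$$

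**Step 2: transport.** Let $\tilde\mu=\sum_z(F_z)_\#(\hat q_z\,du)$. Let $\phi$ be $1$-Lipschitz with $|\phi(0)|\le1$. Multiply $\phi\circ F_z$ by a fixed smooth cutoff that equals $1$ on $[-2,2]^k$ and is supported in $[-3,3]^k$. The product $f$ is bounded and Lipschitz, so $\sum_i|\int f\psi_{s,i}|\le Cs$. By (4),
$$\Big|\int\phi\,d(\tilde\mu-\mu)\Big|\lesssim\sup_{s\le1}s\,a(s).$$
The case $\phi=1$ controls the normalization. Replacing $F_z$ by $\hat F_z$ moves each point by $\lesssim r^\beta$. Hence $W_1(\hat\mu,\mu)\lesssim\rho_\star$.

The sets $F_z([-1,1]^k)$ cover $\mathcal M$, so (4) and Theorem 3 also give the Hausdorff bound. The total failure probability is at most $0.05$. ∎

## D Proof of the upper bounds in Theorem 5

### D.1 The plug-in score

We show that, on the events above and simultaneously for all $\sigma\le1$,
$$\mathcal L_t(\hat S_t)\lesssim\mathcal E(\sigma)+\min\{r^\beta,\sqrt D\sigma\}+b^{\alpha+\beta}\,\mathbf 1\{\sigma>b\}.\tag{5}$$

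This gives the upper bound in part 3. It also gives part 2 for $\sigma\le\max(r,b)$. Indeed, if $b<\sigma\le r$ then $b^{\alpha+\beta}\le\sigma^\beta\le\mathcal G(\sigma)$. If $r<\sigma\le b$ then $r^\beta\le\sigma^{1+\alpha}\le\mathcal E(\sigma)$.

For $t<\tau$, (5) follows from $t\|S_t\|_{L^2(\mu_t)}\le\sqrt D\sigma$. So let $t\ge\tau$. Then $D$ and $1/\sigma$ are at most $N^C$. Below we omit errors of size $N^{-A}$, where $A$ may be taken as large as we wish.

**Step 1: typical noise.** Fix $y_0\in\mathcal M$ and let $x=y_0+\sigma g$. Consider all vectors $v$ of the following four forms:

- $F_z(u)-y_0$;
- $\partial^jF_z(u)$ with $1\le|j|<\beta$;
- Taylor remainders of $F_z$ of order $\beta$;
- $\hat F_z(u)-F_z(u)$.

This family has $N^{-A}$-nets of polynomial size. So outside an event of probability $N^Ce^{-\ell^2/2}$, we have $|\langle g,v\rangle|\le\ell|v|$ for all of them, up to an omitted error. Both denoisers are bounded by $C$, so the exceptional event can be ignored. It suffices to bound $|\hat m(x)-m(x)|$ for typical $g$.

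**Step 2: localization.** Regard $F$, $\hat F$ and $\hat q$ as functions on the disjoint union of the charts. Let $\Delta=\max\{r^\beta,\sup|\hat F-F|\}\lesssim r^\beta$ and $\omega=\sigma+\Delta$. For $\theta\in[0,1]$, put $Y_\theta=F+\theta(\hat F-F)$.

Under the prior $(Y_\theta)_\#\hat q$, the posterior of $u$ given $x$ is proportional to $e^{\Xi_\theta}\hat q$, where
$$\Xi_\theta=-\frac{|Y_\theta-y_0|^2}{2\sigma^2}+\frac{\langle g,Y_\theta-y_0\rangle}{\sigma}.$$
Where $|F-y_0|\le\sigma$, we have $\Xi_\theta\ge-C\ell\omega^2/\sigma^2$. By (4), this set has $\hat q$-mass at least $c\sigma^k/N$. Where $|F-y_0|\ge C_1\ell\omega$, with $C_1$ large, we have $\Xi_\theta\le-|F-y_0|^2/(16\sigma^2)$.

Hence the posterior gives mass at most $e^{-\ell^2}$ to $\{|F-y_0|\ge C_1\ell\omega\}$. For the priors $\mu$ and $\tilde\mu$, the same argument applies with $\omega=\sigma$.

**Step 3: the geometric error.** Let $\tilde m$ be the denoiser of $\tilde\mu$. If $\Delta\ge\sigma$, Step 2 gives $|\hat m-\tilde m|\lesssim\Delta$. Otherwise, differentiate the posterior mean:
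$$\frac{d}{d\theta}\mathbb E_\theta Y_\theta=\mathbb E_\theta(\hat F-F)+\operatorname{Cov}_\theta(Y_\theta,\partial_\theta\Xi_\theta).$$
On the localized set, $|Y_\theta-y_0|\lesssim\sigma$ and $|\partial_\theta\Xi_\theta|\lesssim\Delta/\sigma$. So $|\hat m-\tilde m|\lesssim r^\beta$ in both cases.

**Step 4: the density error for $\sigma\le b$.** If $\alpha=0$, Step 2 gives $|\tilde m-m|\lesssim\sigma=\mathcal E(\sigma)$.

If $\alpha>0$, write $\tilde\mu=(1+\xi)\mu$, where
$$\xi=\sum_z\mathbf 1_{O_z}\cdot\Big(\frac{\hat q_z-q_z}{\bar q_z}\Big)\circ u_z .$$
Summing (4) over scales gives $|\xi|\lesssim b^\alpha$, so $|\xi|\le1/2$ by the choice of $C_0$. By (4) and Lemma 2(b), the oscillation of $\xi$ on $\mathcal M\cap B(y_0,C_1\ell\sigma)$ is
$$\lesssim\sum_s\min(1,\sigma/s)\,\vartheta(s)a(s)+b^\alpha\sigma^{\min(\alpha,1)}\lesssim\mathcal E(\sigma)/\sigma.$$
Under the posterior for $\mu$ we have $\tilde m-m=\operatorname{Cov}(X,\xi)/\mathbb E(1+\xi)$. Hence $|\tilde m-m|\lesssim\mathcal E(\sigma)$.

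**Step 5: the density error for $\sigma>b$.** Let $w(y)\propto e^{-|x-y|^2/(2\sigma^2)}$, normalized so that $\max_{\mathcal M}w=1$. On $\mathcal M\setminus B(y_0,C_1\ell\sigma)$ we have $w\le e^{-\ell^2}$. Within twice that radius, $\log w\circ F_z$ has gradient $\lesssim1/\sigma$. Integrating near the maximizer gives $\int w\,d\mu\gtrsim\sigma^k$.

Let $\phi_z$ be $(F_z-\tilde m)\,w(F_z)$ times the cutoff of Appendix C. Since $\int(y-\tilde m)w\,d\tilde\mu=0$,
$$(\tilde m-m)\int w\,d\mu=\sum_z\int\phi_z\,(\hat q_z-q_z)\,du .\tag{6}$$
We have $|\phi_z|\lesssim\sigma$, and $\phi_z$ is negligible off a set of diameter $\lesssim\sigma$. Expand $\hat q_z-q_z$ in wavelets. Scales below $N^{-A}$ are negligible because $\phi_z$ is $N^C$-Lipschitz. Fix a large constant $C_2$.

For $s\ge\sigma\ell^{-C_2}$, we have $\sum_i|\int\phi_z\psi_{s,i}|\lesssim\sigma^{k+1}$ and $a(s)\lesssim\nu(\sigma)$.

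For smaller $s$, only $\lesssim(\sigma/s)^k$ wavelets matter. On the support of each, replace $F_z$ by its Taylor polynomial $P$. By Step 1, this changes $\log w$ by $\lesssim s^\beta/\sigma$, an amount less than $1$. So it changes $\phi_z$ by $\lesssim s^\beta$.

The polynomial $\log w\circ P$ has first derivatives $\lesssim\sigma^{-1}$ and higher derivatives $\lesssim\sigma^{-2}$. The modified $\phi_z$ therefore has $k$-th derivatives $\lesssim\sigma^{1-k}$. The vanishing moments give
$$\Big|\int\phi_z\psi_{s,i}\Big|\lesssim s^k\big(s^\beta+\sigma(s/\sigma)^k\big).$$
Insert these bounds in (6). Since $s^k\nu(s)$ is nondecreasing,
$$|\tilde m-m|\lesssim\sigma\nu(\sigma)+\sup_{s\le\sigma}s^\beta a(s)\lesssim\mathcal E(\sigma)+b^{\alpha+\beta}.$$
The last step holds because the supremum is attained at $s=b$ or at $s=\sigma$. This proves (5). ∎

### D.2 Fixed $D$ and $\sigma>b$

Constants may now depend on $D$. Cover $B(0,\Lambda)$ by grid cubes $Q$ of side $\sigma'=\sigma/\ell$, with centers $c_Q$. For each multi-index $|j|\le\ell^2$, release the empirical mean of
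$$\mathbf 1_Q(X)\big((X-c_Q)/\sigma'\big)^j.$$
The total $\ell_1$-sensitivity is at most $2^{D+1}/N$, so Laplace noise of scale $2^{D+1}/(N\varepsilon)$ suffices. Set to zero all moments of cubes whose noisy mass is below $\ell^2/(N\varepsilon)$.

With probability $0.99$, every cube that misses $\mathcal M$ is set to zero, and every moment has error $\lesssim\sigma^k\nu(\sigma)$.

Let $\operatorname{dist}(x,\mathcal M)\le\ell\sigma$, and define $w$ as in Step 5, so that $\int w\,d\mu\gtrsim\sigma^k$. Cubes farther than $3\ell\sigma$ from $x$ contribute negligibly, and there are $\lesssim1$ others. If one of these meets $\mathcal M$, the entire function $v\mapsto w(c_Q+\sigma'v)$ is bounded by $C$ on the complex polydisc of radius $2$. Its Taylor coefficients are then at most $C2^{-|j|}$.

The released moments therefore determine $\int w\,d\mu$ and $\sigma^{-1}\int(y-x)w\,d\mu$ with error $\lesssim\sigma^k\nu(\sigma)$. Their ratio is $(m(x)-x)/\sigma$, and it does not depend on the normalization of $w$. Estimate it by the plug-in ratio, clipped to norm $4\ell$.

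If the denominator has relative error at most $1/2$, the ratio has error $\lesssim\nu(\sigma)$. Otherwise $\nu(\sigma)\gtrsim1$, and clipping gives the same bound. The remaining $x$ contribute negligibly under $\mu_t$. Hence $\mathcal L_t\lesssim\sigma\nu(\sigma)=\mathcal E(\sigma)$. ∎

## E Proofs of the lower bounds

Let $\mu^0$ be the uniform law on the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}\subset\mathbb R^D$.

### E.1 The density term

Fix $s\le c$, and take $J\ge cs^{-k}$ disjoint caps of radius $s$. On cap $j$, take a smooth mean-zero bump $\psi_j$ at scale $s$. Choose it with $|\psi_j|\le1$, equal to $+1$ and $-1$ on two subcaps of radius $s/10$. For $\omega\in\{\pm1\}^J$, put
$$\mu^\omega=\Big(1+\gamma\sum_j\omega_j\psi_j\Big)\mu^0\in\mathcal P,\qquad\gamma=c\,a(s).$$

Flipping one sign changes $\mu^\omega$ by at most $C\gamma^2s^k$ in squared Hellinger distance, and by at most $C\gamma s^k$ in total variation. By coupling the samples and using (P1), it changes the law of the output by at most
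$$C\min\{\gamma\sqrt{Ns^k},\ \gamma N\varepsilon s^k\}\le0.1 .$$
So under the uniform prior, any decoder gets an expected fraction at least $0.45$ of the signs wrong. In particular, no decoder gets $90\%$ of the signs right with probability $0.9$. By minimum-distance decoding, it remains to separate $\mu^\omega$ and $\mu^{\omega'}$ when they differ in at least $J/10$ signs.

*Wasserstein distance.* The test function $cs\sum_j(\omega_j-\omega_j')\psi_j$ gives $W_1(\mu^\omega,\mu^{\omega'})\ge c\gamma s$.

*Scores.* Suppose $s\ge C\sigma$. The function $U=\log(\mu^\omega_t/\mu^{\omega'}_t)$ depends only on the first $k+1$ coordinates. Write these as $\varrho y$ with $y\in\mathbb S^k$. If $|\varrho-1|\le\sigma$, the posterior under $\mu^0$ gives mass at least $0.9$ to the cap of radius $s/20$ about $y$.

When $\omega_j\ne\omega_j'$, it follows that $U\ge\gamma$ on one subcap of radius $s/20$ and $U\le-\gamma$ on another. By the Poincaré inequality, $|\nabla U|^2$ has integral at least $c\gamma^2s^{k-2}$ over cap $j$.

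Under $\mu^0_t$, the direction $y$ is uniform and independent of $\varrho$, and $|\varrho-1|\le\sigma$ has probability at least $c$. The two scores are therefore $c\gamma/s$ apart in $L^2(\mu_t^0)$. Also $\mu_t^\omega\ge\mu_t^0/2$, so the loss controls this common norm.

The function $a$ changes by a bounded factor when $s$ is doubled. Optimizing over $s$ gives, for small enough $t_0$,
$$\mathfrak R(W_1)\ge c\sup_{s\le1}s\,a(s),\qquad\mathfrak R(\mathcal L_t)\ge c\,\mathcal E(\sigma).\qquad∎$$

### E.2 The geometry term

Let $L=\log N$ and $D_0=\min\{D-k-1,N^{2\beta+3}\}$. For a small constant $c_0$, set

$$
R=\min\Big\{\frac r{c_0},\ c_0,\ \Big(\frac{c_0\sqrt{D_0}}{L^2N\varepsilon}\Big)^{1/k}\Big\},\qquad H=\min\{h,c_0R\},\qquad\lambda=\frac{L^2N\varepsilon R^k}{\sqrt{D_0}}\le c_0,
$$

$$
\rho=c_0\min\Big\{\frac{R^\beta}{\log(1/R)},\ \frac{H^\beta}{\lambda\log(1/H)}\Big\}.
$$

Note that $c/L^2\le N\varepsilon H^k\le1$.

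**Proposition 6.** *For any value of $r$, both $\mathfrak R(W_1)$ and $\mathfrak R(d_H)$ are at least $c\rho$. If $\sigma\le c_0R$, then $\mathfrak R(\mathcal L_t)\ge c\min\{\rho,\sqrt{D_0}\,\sigma\}$.*

We first check that this completes Theorems 4 and 5.

If $r\le1$, then $D_0\ge cD$, $R\approx r$, $H\approx h$ and $\lambda\approx(h/r)^\beta$. So $\rho\approx r^\beta$.

Now let $\sigma\le\min(r,c_0^2)$. The condition $\sigma\le c_0R$ can fail only if $R$ equals the third term in its definition. In that case $D^{1/(2k)}h\lesssim r$, which forces $D\lesssim1$ and $\sigma\approx r\approx h$. Then $\mathcal G(\sigma)\lesssim\sigma^{1+\alpha}\lesssim\mathcal E(\sigma)$, and Appendix E.1 already gives the bound. This proves part 1 of Theorem 5. Maximizing over $t$ gives the lower bound in part 3.

Finally, if $r\ge L^C$, then $\sqrt{D_0}\ge L^4h^{-\beta-k}$. Hence $R=c_0$ and $\lambda\le h^\beta/L^2$, so $\rho\ge c$.

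**Proof of Proposition 6.** For the score loss, replace $\rho$ by $\min\{\rho,\sqrt{D_0}\sigma\}$ throughout.

**Step 1: a prior on manifolds.** Write $\bar y$ for the first $k$ coordinates of a point $y$. For $f:\mathbb R^k\to\mathbb R^{D_0}$, let $\mu^f$ be the law of $(Y,f(\bar Y),0)$ with $Y\sim\mu^0$. If $\|f\|_{C^\beta}\le1$, this is the image of $\mu^0$ under a bi-Lipschitz $C^\beta$ embedding whose bounds are free of $D$. Its density is $C^{\beta-1}$, so $\mu^f\in\mathcal P$.

Pack $\Omega=[0,1/(2\sqrt k)]^k$ with cubes $Q$ of side $R$. Let $0\le\omega_Q\le1$ be a smooth bump supported in $Q$ and equal to $1$ on its central half. Let $B_j(u)=B(u/H-j)$ be the tensor-product B-splines of degree $\beta+1$, which form a nonnegative partition of unity.

Draw independent vectors $\theta_Q\sim\mathcal N(0,\rho^2I/D_0)$ and $z_j\sim\mathcal N(0,I)$ in $\mathbb R^{D_0}$. With $\varsigma=\lambda\rho/\sqrt{D_0}$, set
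$$f=\sum_{j:\,Hj\in\Omega}B_j\,\xi_j,\qquad\xi_j=\sum_Q\omega_Q(Hj)\,\theta_Q+\varsigma z_j .$$
Derivatives of a spline are bounded by the corresponding divided differences of its coefficients. Therefore
$$\|f\|_{C^\beta}\le CR^{-\beta}\max_Q|\theta_Q|+CH^{-\beta}\varsigma\max_j|z_j|.$$
By the choice of $\rho$, this is at most $1$ with probability $0.99$.

On the central third of $Q$, which we call its *plateau*, we have $f=\theta_Q+\varsigma\sum_jB_jz_j$. The point $\bar Y$ lies in some plateau with probability at least $c(k)$.

**Step 2: accuracy yields a predictor of $\theta_Q$.** Suppose a private algorithm has loss at most $c_1\rho$ with probability $0.9$ throughout $\mathcal P$. Draw a fresh $Y\sim\mu^0$, and define $\hat w\in\mathbb R^{D_0}$ as follows.

- *For $W_1$.* Couple $Y$ optimally with the $\mathbb R^{k+1}$-marginal of the output, and draw the matching point $(\hat y,\hat w)$. The function $|w-f(\bar y)|$ is $2$-Lipschitz and vanishes on $\mathcal M$. So on success, $\mathbb E|\hat w-f(\bar Y)|\le3c_1\rho$.
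- *For $d_H$.* Take the output point $(\hat y,\hat w)$ with $\hat y$ nearest to $Y$. The same bound holds.
- *For $\mathcal L_t$.* Let $x=(Y,f(\bar Y),0)+\sigma g$. Let $\hat w$ and $w^*$ be the $\mathbb R^{D_0}$-components of $\hat m(x)$ and $m(x)$. On success, $\mathbb E|\hat w-w^*|\le c_1\rho$.

In the last case $w^*$ is the conditional mean of $f(\bar Y)$, so it does at least as well as $f(\bar x)$. Averaging over the prior,
$$\mathbb E|w^*-f(\bar Y)|^2\le\mathbb E|f(\bar x)-f(\bar Y)|^2\le C\rho^2(\sigma^2/R^2+\lambda^2)\le Cc_0^2\rho^2 .$$
At each point of a plateau, $\mathbb E|f-\theta_Q|^2\le\lambda^2\rho^2$.

Take $c_0$ and $c_1$ small. By Markov's inequality and averaging, there is a point $y$, with $\bar y$ in the plateau of some cube $Q$, such that
$$\mathbb P\big(|\hat w-\theta|<\kappa\ \big|\ Y=y\big)\ge\tfrac12,\qquad\text{where }\theta=\theta_Q,\quad\kappa=\rho/10 .$$
Condition on $Y=y$ from now on.

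**Step 3: prediction forces correlation.** Let $\phi$ be the projection of $\hat w-\theta$ onto the ball of radius $\kappa$. The Jacobian of this projection is positive semidefinite, and it is the identity inside the ball. Given $(\xi_j)$, the predictor $\hat w$ is independent of $\theta$. Integrating by parts in $\theta$, with $(\xi_j)$ and the other $\theta_{Q'}$ held fixed, gives
$$\frac{D_0}2\le-\mathbb E\operatorname{div}_\theta\phi=-\frac{D_0}{\rho^2}\,\mathbb E\langle\phi,\theta\rangle+\frac1\varsigma\sum_j\omega_Q(Hj)\,\mathbb E\langle\phi,z_j\rangle .\tag{7}$$
The first term on the right is at most $D_0\kappa/\rho=D_0/10$.

**Step 4: the query point reveals little.** Let $\mathcal F_j$ be generated by all the $\theta_{Q'}$, the $z_i$ with $i\ne j$, and the sphere points $Y_1,\dots,Y_N$ underlying the sample. In the score case, include $x$ as well. Given $\mathcal F_j$, the vector $z_j$ is Gaussian with covariance at most $I$. Call its conditional mean $\bar z_j$.

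For $W_1$ and $d_H$, we have $\bar z_j=0$. In the score case, $\mathcal F_j$ reveals only $\varsigma B_j(\bar y)z_j$ plus independent $\mathcal N(0,\sigma^2I)$ noise. Hence $\mathbb E|\bar z_j|\le\varsigma B_j(\bar y)\sqrt{D_0}/\sigma$. Since $\sum_jB_j\le1$, the $\bar z_j$ contribute at most $\kappa\sqrt{D_0}/\sigma\le D_0/10$ to (7).

**Step 5: privacy forbids the remaining correlation.** Let $T=\langle\phi,z_j-\bar z_j\rangle$. Rebuild the dataset from a conditionally independent copy of $z_j$, keeping everything in $\mathcal F_j$ fixed, and rerun the algorithm. This produces $\phi'$. Put $T'=\langle\phi',z_j-\bar z_j\rangle$. Given $\mathcal F_j$ and $\phi'$, the variable $T'$ is a centered Gaussian with variance at most $\kappa^2$.

The two datasets differ in at most $K_j=\#\{i:B_j(\bar Y_i)\ne0\}$ records. This count is $\mathcal F_j$-measurable and binomial, with mean at most $CNH^k\le C/\varepsilon$. Hence $\mathbb Ee^{\varepsilon K_j}\le C$, and (P1) gives
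$$\mathbb P(|T|>\kappa L)\le C(e^{-L^2/2}+N\delta),\qquad\mathrm{TV}(T,T')\le CN\varepsilon H^k .$$
We also have $\mathbb ET^2\le\kappa^2D_0$ and $\mathbb E[T'\mathbf 1\{|T'|\le\kappa L\}]=0$. Truncating $T$ at $\kappa L$ and applying Cauchy–Schwarz to the tail,
$$\mathbb ET\le C\kappa LN\varepsilon H^k+C\kappa\sqrt{D_0(e^{-L^2/2}+N\delta)}\le C\kappa LN\varepsilon H^k .$$
The last step uses $D_0N\delta\le1/N$ and $N\varepsilon H^k\ge c/L^2$.

At most $C(R/H)^k$ indices $j$ have $\omega_Q(Hj)\ne0$. Together, these terms contribute to (7) at most
$$\frac{C\kappa LN\varepsilon R^k}{\varsigma}\le\frac{CD_0}{L}\le\frac{D_0}{10}.$$
So (7) yields $D_0/2\le3D_0/10$, a contradiction. ∎
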